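# The cost of choosing Bouligand Jacobian elements independently of the data in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The corrected semismooth Newton method of Feng, Ding and Li uses one of two fixed elements of the Bouligand Jacobian of the KKT mapping. We study how far such data-independent choices can be taken when strict complementarity fails in $k$ eigenvalues. If the Clarke Jacobian contains a nonsingular element, then a random list of $k+1$ Bouligand elements almost surely contains one, and no shorter random list has this property. A deterministic list needs at least $1+k(k+1)(k+2)/6$ elements, and $O(k^5)$ suffice. If the Hessian of the Lagrangian is positive semidefinite, then, with any fixed probability below one, the best of $k+1$ random elements has inverse norm $O(k^2)$ times that of the average of the two fixed elements. The constant depends only on that probability and on the norm of the derivative of the matrix constraint. Conversely, for every random list of length $\ell\ge k\ge2$ there is a linear semidefinite program on which the average has inverse norm at most $4$, while, with probability at least $1/2$, every member of the list has inverse norm $\Omega(k^2/\log(2\ell/k))$.

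## 1 Introduction

Let $\mathbb X$ be a Euclidean space, and let $\mathbb S^n_+$ be the positive semidefinite cone in the space $\mathbb S^n$ of real symmetric matrices. Consider the nonlinear semidefinite program (NLSDP)
$$
\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\in\mathbb S^n_+, \tag{1}
$$
where $f:\mathbb X\to\mathbb R$, $h:\mathbb X\to\mathbb R^m$ and $g:\mathbb X\to\mathbb S^n$ are of class $C^2$. Put $L(x,\xi,\Gamma)=f(x)+\langle\xi,h(x)\rangle+\langle\Gamma,g(x)\rangle$. The Karush–Kuhn–Tucker (KKT) points of (1) are the zeros of
$$
F(x,\xi,\Gamma)=\big(\nabla_xL(x,\xi,\Gamma),\ h(x),\ -g(x)+\Pi_{\mathbb S^n_+}(g(x)+\Gamma)\big),
$$
where $\Pi$ denotes the metric projection.

The classical analysis of semismooth Newton methods [16] assumes that a whole generalized Jacobian of $F$ is nonsingular at the solution $\bar Z=(\bar x,\bar\xi,\bar\Gamma)$. For (1), this is closely tied to strong regularity [3, 17]. Feng, Ding and Li [6] showed that one nonsingular element can suffice if each Newton step is followed by a spectral correction.

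Let $k$ be the nullity of $g(\bar x)+\bar\Gamma$. The elements $\mathcal U_W$ of the Bouligand Jacobian $\partial_BF(\bar Z)$ are indexed by
$$
W\in\mathfrak B_k:=\partial_B\Pi_{\mathbb S^k_+}(0).
$$
The method in [6] uses $W=0$ or $W=\mathcal I$, the identity, and neither choice involves the problem data. Under the weak second order condition (W-SOC) and the weak strict Robinson constraint qualification (W-SRCQ), one of the two is nonsingular if $k\le1$ [6, Proposition 3]. For larger $k$ these conditions give a nonsingular element of the Clarke Jacobian $\partial_CF(\bar Z)$. For convex problems one may take the *midpoint* $\mathcal U_{\rm mid}=(\mathcal U_0+\mathcal U_{\mathcal I})/2$ [6, Proposition 4]. This leads to the following question.

> *How many Bouligand elements must be listed in advance so that one of them is nonsingular, and how well conditioned can the best of them be?*

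A *list* of length $\ell$ is a tuple in $\mathfrak B_k^\ell$. A *random list* is a random such tuple whose law depends only on $k$. Our results are as follows.

- At KKT points where $\partial_CF(\bar Z)$ has a nonsingular element, the shortest random list that almost surely contains a nonsingular element has length exactly $k+1$. For deterministic lists, the shortest length is between $1+\binom{k+2}{3}$ and $O(k^5)$ (Theorems 1 and 2).
- Suppose that $\nabla^2_{xx}L(\bar Z)\succeq0$ and that $\mathcal U_{\rm mid}$ is nonsingular. With probability at least $1-\varepsilon$, a random list of length $k+1$ contains a $W$ with
$$\|\mathcal U_W^{-1}\|\le C_\varepsilon(1+\|g'(\bar x)\|)^2k^2\|\mathcal U_{\rm mid}^{-1}\|$$
(Theorem 3).
- The order $k^2$ is optimal among lists of length $O(k)$, and lists of polynomial length gain at most a factor $O(\log k)$. Even a choice made with full knowledge of the data can lose a factor of order $\sqrt k$ (Theorem 4).

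All the lower bounds hold for linear SDPs satisfying the W-SOC and the W-SRCQ.

Example 2 of [6] asserts that, for $k=2$, every Bouligand element can be singular under these two conditions. That example leaves out the rotated elements of $\mathfrak B_2$, one of which is nonsingular (Example 1 below). The actual obstructions concern the length of the list and the conditioning.

The closest earlier results, besides [6], are the following. Izmailov and Solodov [10] obtained a nonsingular element for polyhedral constraints. Bao, Ding, Feng and Li [2] related the weak conditions to regularity of $F$ along a stratum, studied nonsingular Clarke elements, and developed a stratified Gauss–Newton method. Ding, Feng and Li [4] select nonsingular elements for polyhedral projection problems by using the data. Lin, Luo and Zhou [12] carry the choice $W=0$ over to sparse problems. To our knowledge, none of these works bounds the length of a list, or its conditioning, in terms of $k$.

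Theorem 3 is a semidefinite counterpart of results on well-conditioned coordinate bases [8, 14], where the selection depends on the data. Our use of a generic flag has a qualitative precedent in generic initial ideals [7]. It differs from generic nondegeneracy of SDPs [1] in that the problem data are fixed and arbitrary.

Section 2 collects preliminaries. Sections 3 and 4 treat the length and the conditioning of lists. Section 5 applies the results to the corrected Newton method, and Section 6 concludes.

## 2 Preliminaries

Matrices carry the Frobenius norm. Operators on spaces of matrices, or on $\mathbb Z:=\mathbb X\times\mathbb R^m\times\mathbb S^n$, carry the operator norm, as does $g'(\bar x)$. We put $\|\mathcal U^{-1}\|=\infty$ if $\mathcal U$ is singular.

For a subspace $E\subseteq\mathbb R^k$, let $P_E$ be its orthogonal projector, let $P_E^\perp=I-P_E$, and let
$$\mathbb S(E)=\{X\in\mathbb S^k\mid X=P_EXP_E\}.$$
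We identify subspaces with their projectors. Semialgebraic set-valued mappings have semialgebraic, hence Borel, selections [5]. All selections below are of this kind.

### 2.1 Generalized Jacobians of the KKT mapping

Fix a KKT point $\bar Z$ and write $g(\bar x)+\bar\Gamma=\bar P\,{\rm Diag}(\lambda)\bar P^T$ with $\bar P$ orthogonal. Let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues, and assume $k=|\beta|\ge1$. The basis $\bar P$ is fixed before any list is drawn. Derivatives of the data are evaluated at $\bar Z$.

For a self-adjoint operator $W$ on $\mathbb S^k$, define
$$
\mathcal V_W(H)=\bar P\begin{bmatrix}\tilde H_{\alpha\alpha}&\tilde H_{\alpha\beta}&\Xi\circ\tilde H_{\alpha\gamma}\\ \tilde H_{\beta\alpha}&W(\tilde H_{\beta\beta})&0\\ \Xi^T\circ\tilde H_{\gamma\alpha}&0&0\end{bmatrix}\bar P^T, \tag{2}
$$
where $\tilde H=\bar P^TH\bar P$, $\Xi_{ij}=\lambda_i/(\lambda_i-\lambda_j)$, and $\circ$ is the entrywise product. For $d=(\Delta x,\Delta\xi,\Delta\Gamma)\in\mathbb Z$, put $H_d=g'\Delta x+\Delta\Gamma$ and
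$$
\mathcal U_Wd=\big(\nabla^2_{xx}L\,\Delta x+h'^*\Delta\xi+g'^*\Delta\Gamma,\ \ h'\Delta x,\ \ -g'\Delta x+\mathcal V_WH_d\big).
$$
Then $\partial_BF(\bar Z)=\{\mathcal U_W\mid W\in\mathfrak B_k\}$ and $\partial_CF(\bar Z)=\{\mathcal U_W\mid W\in{\rm conv}\,\mathfrak B_k\}$; see [15, 17]. All these $W$ are self-adjoint, and $\mathcal U_{\rm mid}=\mathcal U_{\mathcal I/2}$.

Write $B(\Delta x)=\bar P^T(g'\Delta x)\bar P$. The two weak conditions read as follows.

- **W-SRCQ:** if $h'^*\Delta\xi+B^*Y=0$ and the $\alpha\alpha$, $\alpha\beta$, $\alpha\gamma$ and $\beta\beta$ blocks of $Y\in\mathbb S^n$ vanish, then $(\Delta\xi,Y)=0$.
- **W-SOC:** $\langle\Delta x,\nabla^2_{xx}L\,\Delta x\rangle-2\sum_{i\in\alpha,j\in\gamma}(\lambda_j/\lambda_i)B(\Delta x)_{ij}^2>0$ for every $\Delta x\ne0$ such that $h'\Delta x=0$ and the $\beta\beta$, $\beta\gamma$ and $\gamma\gamma$ blocks of $B(\Delta x)$ vanish.

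Together they imply that $\partial_CF(\bar Z)$ has a nonsingular element. For convex problems they are equivalent to the nonsingularity of $\mathcal U_{\rm mid}$ [6, Propositions 4 and 6].

For $E\subseteq\mathbb R^k$ and $t\in(0,1)$, set
$$
W_{E,t}(H)=P_EHP_E+t\,(P_EHP_E^\perp+P_E^\perp HP_E).
$$
We abbreviate $W_E=W_{E,1/2}$, so that $W_E(H)=(P_EH+HP_E)/2$.

**Lemma 1.** *Every $W_{E,t}$ belongs to $\mathfrak B_k$. For every $W\in\mathfrak B_k$ there is a unique subspace $E=E(W)$ such that $W$ is the identity on $\mathbb S(E)$ and zero on $\mathbb S(E^\perp)$.*

*Proof.* The projection is differentiable exactly at the nonsingular matrices $A$, where its derivative is given by (2) with $\beta$ empty [15]. At $A=\rho(tP_E-(1-t)P_E^\perp)$ the derivative is $W_{E,t}$ for all $\rho>0$. This proves the first claim.

At any nonsingular $A$, the derivative has the second property with $E$ the positive eigenspace of $A$. The property passes to limits along a subsequence on which $P_E$ converges. Finally, $W(I)=P_E$ determines $E$. $\square$

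Define
$$
\mathcal Hd=\bar P_\beta^TH_d\bar P_\beta,\qquad \iota Y=(0,0,\bar P_\beta Y\bar P_\beta^T),\qquad \mathcal Jd=(\Delta x,\Delta\xi,-H_d),
$$
and $\nu=1+\|g'\|$. Then
$$
\mathcal J^2=\mathcal I,\qquad\|\mathcal J\|\le\nu,\qquad\mathcal H=-\iota^*\mathcal J,\qquad\mathcal U_W-\mathcal U_{W'}=\iota(W-W')\mathcal H. \tag{3}
$$

**Lemma 2.** *For self-adjoint $W$, the operator $\mathcal J^*\mathcal U_W$ is self-adjoint. If $W'$ is also self-adjoint and $\mathcal U_Wd=\mathcal U_{W'}d'=0$, then*
$$
\langle\mathcal Hd',(W-W')\mathcal Hd\rangle=0. \tag{4}
$$

*Proof.* Expanding gives
$$
\begin{aligned}\langle\mathcal Jd',\mathcal U_Wd\rangle={}&\langle\Delta x',\nabla^2_{xx}L\,\Delta x\rangle+\langle h'\Delta x',\Delta\xi\rangle+\langle\Delta\xi',h'\Delta x\rangle\\&+\langle g'\Delta x',\Delta\Gamma\rangle+\langle\Delta\Gamma',g'\Delta x\rangle+\langle g'\Delta x',g'\Delta x\rangle-\langle H_{d'},\mathcal V_WH_d\rangle,\end{aligned}
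$$
which is symmetric in $d$ and $d'$. For the two kernel vectors it follows that $\langle\mathcal Jd',(\mathcal U_W-\mathcal U_{W'})d\rangle=0$. By (3), this is (4). $\square$

Our lower bounds use the following *test problems*. For a subspace $\mathcal L\subseteq\mathbb S^k$, consider
$$
\min\ 0\quad\text{s.t.}\quad\Pi_{\mathcal L^\perp}X=0,\quad X\in\mathbb S^k_+ \tag{5}
$$
at $\bar Z=0$, with $\bar P=I$ and with $\mathcal L^\perp$ identified isometrically with $\mathbb R^m$. Here $\nu=2$ and
$$
\mathcal U_W(X,\xi,\Gamma)=\big(\xi+\Gamma,\ \Pi_{\mathcal L^\perp}X,\ -X+W(X+\Gamma)\big).
$$

**Lemma 3.** *Every test problem satisfies the W-SOC, the W-SRCQ and $\|\mathcal U_{\rm mid}^{-1}\|\le4$. If $W\in\mathfrak B_k$ and $E=E(W)$, then*
$$
\sigma_{\min}(\mathcal U_W)\le\|\Pi_{\mathcal L^\perp}X\|\qquad\text{and}\qquad\sigma_{\min}(\mathcal U_W)\le\|\Pi_{\mathcal L}Y\| \tag{6}
$$
*for every unit $X\in\mathbb S(E)$ and every unit $Y\in\mathbb S(E^\perp)$, respectively.*

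*Proof.* Since $\alpha=\gamma=\emptyset$, the W-SOC is vacuous. The W-SRCQ follows from the injectivity of $h'^*$.

The equation $\mathcal U_{\rm mid}d=(r_1,r_2,r_3)$ splits orthogonally. Its $\mathcal L$-part has the solution $(X,\Gamma)=(r_1-2r_3,\ r_1)$. Its $\mathcal L^\perp$-part has the solution
$$(X,\xi,\Gamma)=(r_2,\ r_1-r_2-2r_3,\ r_2+2r_3).$$
The two coefficient matrices have Frobenius norms $\sqrt6$ and $\sqrt{12}$, which gives the bound. Finally, (6) follows from
$$
\mathcal U_W(X,0,0)=(0,\Pi_{\mathcal L^\perp}X,0),\qquad\mathcal U_W(0,-\Pi_{\mathcal L^\perp}Y,Y)=(\Pi_{\mathcal L}Y,0,0).\qquad\square \tag{7}
$$

### 2.2 Random subspaces

Let $Q=[q_1,\dots,q_k]$ be a Haar distributed orthogonal matrix. The *random flag* consists of the subspaces $E_r={\rm span}\{q_1,\dots,q_r\}$ for $0\le r\le k$.

**Lemma 4.** *Let $1\le e\le k/2$. Let $V$ be a fixed and $D$ a uniformly random $e$-dimensional subspace of $\mathbb R^k$. For $s>0$,*
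$$
\Pr\Big\{\min_{y\in V,\ \|y\|=1}\|P_Dy\|^2\ge s\Big\}\le\exp\big(-s\,e(k-e)/2\big).
$$

*Proof.* The minimum is the smallest squared cosine of the principal angles between $V$ and $D$. By [11], these squared cosines have a joint density on $(0,1)^e$ proportional to
$$
\prod_ix_i^{-1/2}(1-x_i)^{(k-2e-1)/2}\prod_{i<j}|x_i-x_j|.
$$
We may therefore assume $s<1$. In the integral over $(s,1)^e$, substitute $x_i=s+(1-s)z_i$ and use $x_i^{-1/2}\le z_i^{-1/2}$. This bounds the probability by $1-s$ raised to the power
$$
e+\frac{e(k-2e-1)}2+\frac{e(e-1)}2=\frac{e(k-e)}2.\qquad\square
$$

For a $k\times k$ matrix $M$ and a nonzero subspace $V$, put
$$
\varphi_M(V)=\frac{\|MP_V\|}{\sqrt{\dim V}},\qquad\psi_M(V)=\frac{\|P_VMP_V\|}{\dim V}.
$$

**Lemma 5.** *There are absolute constants $j_0,c_0>0$ with the following property. Let $j\ge j_0$ and $j\le\dim V\le2j$, and let $V'$ be a uniformly random $j$-dimensional subspace of $V$. Then each of the inequalities*
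$$
\varphi_M(V')\le(1+j^{-1/4})\varphi_M(V),\qquad\psi_M(V')\ge(1-j^{-1/4})\psi_M(V), \tag{8}
$$
*the second for symmetric $M$, fails with probability at most $2\exp(-c_0\sqrt j)$.*

*Proof.* Let $p=\dim V$ and $P=P_{V'}$. Since $\mathbb EP=(j/p)P_V$, we have $\mathbb E\varphi_M(V')^2=\varphi_M(V)^2$.

For symmetric $M$, work in an orthonormal basis of $V$ that diagonalizes the compression $M_V$. The entry $P_{11}$ has the beta distribution with parameters $j/2$ and $(p-j)/2$, and $\sum_iP_{1i}^2=P_{11}$. Hence
$$
a:=\mathbb EP_{11}^2=\frac{j(j+2)}{p(p+2)},\qquad b:=\mathbb EP_{12}^2=\frac{j(p-j)}{p(p-1)(p+2)}.
$$
Now $\mathbb E\|PMP\|^2=(a-b)\|M_V\|^2+b({\rm tr}\,M_V)^2$, and
$$
a-b-\frac{j^2}{p^2}=\frac{j(p-2)(p-j)}{p^2(p-1)(p+2)}\ge0.
$$
Thus $\mathbb E\psi_M(V')^2\ge\psi_M(V)^2$.

Write $V'=OV_0$ with $O$ Haar distributed in $SO(V)$. As functions of $O$, the quantities $\varphi_M(V')$ and $\psi_M(V')$ have Lipschitz constants at most $\sqrt2\,\varphi_M(V)$ and $4\psi_M(V)$.

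For $p\ge3$, a $\Lambda$-Lipschitz function on $SO(p)$ deviates from its mean by more than $u$ with probability at most $2\exp(-cpu^2/\Lambda^2)$, where $c$ is absolute [13, Theorem 5.17]. In particular, its mean and its root mean square differ by $O(\Lambda/\sqrt p)$. Taking $u=j^{-1/4}\varphi_M(V)/2$ and $u=j^{-1/4}\psi_M(V)/2$, respectively, proves the claim for large $j_0$. $\square$

## 3 The length of a list containing a nonsingular element

### 3.1 Sufficient lengths

**Theorem 1.** *Consider the KKT points of problems (1) with $|\beta|=k$ at which $\partial_CF(\bar Z)$ has a nonsingular element.*

*(i) Let $t$ be uniform on $(0,1)$ and independent of the random flag. At each such point, almost surely, $\mathcal U_{W_{E_r,t}}$ is nonsingular for some $r\in\{0,\dots,k\}$.*

*(ii) With $N=k(k+1)/2$, there is a list of length $(k+1)(N^2+N+1)$ that yields a nonsingular element at every such point.*

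*Proof.* Let $\mathcal U_{W_*}$ be a nonsingular Clarke element. By (3), every nonzero kernel vector $d$ of any $\mathcal U_W$ has $\mathcal Hd\neq0$.

**(i)** Call $E$ *degenerate* if $\mathcal U_{W_E}$ has a kernel vector $d\ne0$ with $P_E^\perp(\mathcal Hd)P_E=0$. On vectors with this last property, $\mathcal U_{W_{E,t}}$ does not depend on $t$. So if $E$ is not degenerate, each $t$ for which $\mathcal U_{W_{E,t}}$ is singular gives a kernel vector with $P_E^\perp(\mathcal Hd)P_E\ne0$. By (4), these blocks are orthogonal for distinct $t$, so there are only finitely many such $t$. It remains to show that almost surely some $E_r$ is not degenerate.

For each degenerate $E$, select such a $d$ and put $H(E)=\mathcal Hd$. This matrix is nonzero and commutes with $P_E$. Put $H(E)=0$ for all other $E$.

Given $E_r$, the vector $q_r$ is uniform on the unit sphere of $E_r$. Given $E_{r-1}$, it is uniform on the unit sphere of $E_{r-1}^\perp$. A nonzero quadratic form vanishes only on a null subset of the sphere. Hence, almost surely, for all $r\ge1$,
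$$
\begin{aligned}P_{E_r}H(E_r)\ne0\ &\Longrightarrow\ q_r^TH(E_r)q_r\ne0,\\ P^\perp_{E_{r-1}}H(E_{r-1})\ne0\ &\Longrightarrow\ q_r^TH(E_{r-1})q_r\ne0.\end{aligned} \tag{9}
$$

Suppose that all $E_r$ are degenerate. Let $r$ be the first index with $P_{E_r}H(E_r)\ne0$. It exists because $E_k=\mathbb R^k$, and $r\ge1$. Both premises in (9) then hold.

Write $v=q_r$, $H'=H(E_r)$ and $H=H(E_{r-1})$. We have $(W_{E_r}-W_{E_{r-1}})H=(vv^TH+Hvv^T)/2$. Since $H'v\in E_r$ and $Hv\in E_{r-1}^\perp$, (4) gives
$$
0=\langle H'v,Hv\rangle=(v^TH'v)(v^THv).
$$
This contradicts (9).

**(ii)** We use a dimension count of the kind introduced for hitting sets in [9]. The operator $R=\mathcal H\mathcal U_{W_*}^{-1}\iota$ is self-adjoint by Lemma 2 and (3). Moreover, $\mathcal U_W$ is singular exactly when $\det(\mathcal I+R(W-W_*))=0$. The pairs $\pi=(W_*,R)$ lie in a space of dimension $p=N(N+1)$.

Let $\Theta=O(k)\times(0,1)$ and $\theta=\dim\Theta$. Let $\Theta_\pi$ be the set of $(Q,t)$ for which the determinant vanishes at all $k+1$ operators $W_{E_r,t}$. The set of $\pi$ with $\dim\Theta_\pi<\theta$ is semialgebraic. By (i), it contains every pair that arises from a problem. The set
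$$
\{(\pi,\omega_0,\dots,\omega_p)\mid\dim\Theta_\pi<\theta,\ \omega_0,\dots,\omega_p\in\Theta_\pi\}
$$
has dimension at most $p+(p+1)(\theta-1)<(p+1)\theta$. Its projection therefore omits a point of $\Theta^{p+1}$. The $p+1$ flags and parameters of that point give the list. $\square$

**Example 1.** Consider the problem $\min\{0\mid x_{12}=0,\ X\in\mathbb S^2_+\}$ of [6, Example 2] at $\bar Z=0$, and take $E={\rm span}\{(1,1)^T\}$. In a kernel vector of $\mathcal U_{W_E}$, the first two rows force $\Delta X={\rm Diag}(a,b)$ and force $\Delta\Gamma$ to have zero diagonal. With $s=\Delta\Gamma_{12}$, the last row reads
$$a=s,\qquad b=s,\qquad 2s+a+b=0.$$
Thus $\mathcal U_{W_E}$ is a nonsingular element of $\partial_BF(0)$.

### 3.2 Necessary lengths

**Theorem 2.** *(i) For every random list of length $\ell$, there is a test problem on which the list yields a nonsingular element with probability at most $\ell/(k+1)$.*

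*(ii) A deterministic list that yields a nonsingular element on every test problem has length at least $1+\binom{k+2}{3}$.*

*Proof.* **(i)** Take $\mathcal L=\mathbb S(D)$ with $\dim D=e$, and let $E=E(W)$. If $\dim E>k-e$, there is a unit $u\in E\cap D$, and $uu^T\in\mathbb S(E)\cap\mathcal L$. If $\dim E<k-e$, there is a unit $y\in E^\perp\cap D^\perp$, and $yy^T\in\mathbb S(E^\perp)\cap\mathcal L^\perp$. By (6),
$$
\mathcal U_W\text{ is singular unless }\dim E(W)=k-e. \tag{10}
$$
Fix one $D$ of each dimension $0,\dots,k$. Each member of the list is nonsingular on at most one of these $k+1$ problems. The $k+1$ success probabilities therefore sum to at most $\ell$.

**(ii)** Let $\ell_r$ be the number of members with $\dim E(W)=r$. By (10), $\ell_0\ge1$. We claim that
$$\ell_r\ge\binom{k-r+2}{2}\qquad(1\le r\le k).$$
Summing over $r$ then gives the result.

Suppose that the claim fails for $r$. Fix $D$ of dimension $k-r+1$, so that $\ell_r<\dim\mathbb S(D)$. For each member with $\dim E(W)=r$, choose a unit $u_W\in E(W)\cap D$. There is a hyperplane $\mathcal L$ of $\mathbb S(D)$ containing all the matrices $u_Wu_W^T$. Consider its test problem and any member $W$, with $E=E(W)$.

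- If $\dim E=r$, then $u_Wu_W^T\in\mathbb S(E)\cap\mathcal L$.
- If $\dim E>r$, then $\mathbb S(E\cap D)$ has dimension at least $3$, so it meets $\mathcal L$ nontrivially.
- If $\dim E<r$, then $\dim\mathbb S(E^\perp)\ge\dim\mathbb S(D)>\dim\mathcal L$, so $\mathbb S(E^\perp)$ meets $\mathcal L^\perp$ nontrivially.

By (6), every member is singular, a contradiction. $\square$

**Remark 1.** Polyhedral constraints require much longer lists. For $S\subseteq\{1,\dots,k\}$, consider $\min\{0\mid x_S=0,\ x\in\mathbb R^k_+\}$ at the origin. The Bouligand elements correspond to diagonal $0$–$1$ matrices, and only the indicator of $S$ gives a nonsingular one. Hence a list needs length $2^k$, even if it is random and must succeed only almost surely. Rotations of the zero eigenspace reduce this number to $k+1$.

## 4 The conditioning of the best element in a list

### 4.1 An upper bound for positive semidefinite Hessians

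**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $\bar Z$ be a KKT point of (1) at which $\nabla^2_{xx}L\succeq0$ and $\mathcal U_{\rm mid}$ is nonsingular. Then, with probability at least $1-\varepsilon$ over the random flag,*
$$
\min_{0\le r\le k}\|\mathcal U_{W_{E_r}}^{-1}\|\le C_\varepsilon\,\nu^2k^2\,\|\mathcal U_{\rm mid}^{-1}\|.
$$
*In particular, this holds for convex problems under the W-SOC and the W-SRCQ.*

The proof needs three lemmas. The first reduces the problem to the zero eigenspace. Put $T_E=2W_E-\mathcal I$, so that
$$T_EH=P_EHP_E-P_E^\perp HP_E^\perp.$$

**Lemma 6.** *Under the assumptions of Theorem 3, let $\kappa=\|\mathcal U_{\rm mid}^{-1}\|$. The operator $\mathcal C=-\frac12\mathcal H\mathcal U_{\rm mid}^{-1}\iota$ is self-adjoint with $\|\mathcal C\|\le1$. For every $E$,*
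$$
\|\mathcal U_{W_E}^{-1}\|\le\kappa\big(1+4\nu^2\|(\mathcal I-\mathcal CT_E)^{-1}\|\big).
$$

*Proof.* Write $\mathcal U=\mathcal U_{\rm mid}$ and $\mathcal V=\mathcal V_{\mathcal I/2}$, and let $\mathcal Ud=r=(r_1,r_2,r_3)$. Positive semidefiniteness gives
$$\langle\Delta x,r_1\rangle-\langle\Delta\xi,r_2\rangle\ge\langle g'\Delta x,\Delta\Gamma\rangle.$$
Substitute $g'\Delta x=\mathcal VH_d-r_3$ and $\Delta\Gamma=(\mathcal I-\mathcal V)H_d+r_3$. In the basis $\bar P$, the operator $\mathcal V$ multiplies entries by numbers in $[0,1]$, equal to $1/2$ on the $\beta\beta$ block. Therefore
$$
\tfrac14\|\mathcal Hd\|^2\le\langle\Delta x,r_1\rangle-\langle\Delta\xi,r_2\rangle-\langle(2\mathcal V-\mathcal I)H_d,r_3\rangle+\|r_3\|^2. \tag{11}
$$

For $r=\iota Y$, the right side is $\|Y\|^2$, so $\|\mathcal C\|\le1$. For general $r$, it is at most $\|\mathcal Jd\|\|r\|+\|r\|^2\le(\nu\kappa+1)\|r\|^2$. Applying $\mathcal U$ to vectors $(0,0,\Delta\Gamma)$ shows that $\nu\kappa\ge1$. Thus
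$$\|\mathcal H\mathcal U^{-1}\|\le\sqrt{8\nu\kappa}.$$

By Lemma 2, $\mathcal J\mathcal U^{-1}$ is self-adjoint. With (3), this shows that $\mathcal C$ is self-adjoint and that $\mathcal U^{-1}\iota=-\mathcal J(\mathcal H\mathcal U^{-1})^*$. Hence $\|\mathcal U^{-1}\iota\|\le\nu\sqrt{8\nu\kappa}$.

Finally, $\mathcal U_{W_E}=\mathcal U+\frac12\iota T_E\mathcal H$. So $\mathcal U_{W_E}d=r$ implies
$$
d=\mathcal U^{-1}r-\tfrac12\mathcal U^{-1}\iota T_E\mathcal Hd,\qquad(\mathcal I-\mathcal CT_E)\mathcal Hd=\mathcal H\mathcal U^{-1}r.
$$
The estimate follows because $\|T_E\|\le1$. $\square$

Fix $\sigma\in[0,1/4]$. A *witness* for $E$ is a unit $H\in\mathbb S^k$ with $\|H-\mathcal CT_EH\|\le\sigma$. Its *primal part* is $X=(H+T_EH)/2$, and its *dual part* is $Y=(H-T_EH)/2$. Both have norm at most one.

**Lemma 7.** *The parts of a witness for $E$ satisfy*
$$
P_E^\perp XP_E^\perp=0,\quad\|P_E^\perp X\|\le\tfrac12\sqrt\sigma,\qquad P_EYP_E=0,\quad\|P_EY\|\le\tfrac12\sqrt\sigma,
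$$
*and $\max\{\|P_EXP_E\|,\|P_E^\perp YP_E^\perp\|\}\ge1/2$. If $X'$ is the primal part of a witness for any subspace, then $|\langle X',Y\rangle|\le3\sigma/2$.*

*Proof.* Put $G=T_EH$. Then $1\ge\|G\|\ge\|\mathcal CG\|\ge1-\sigma$. Hence
$$2\|P_E^\perp HP_E\|^2=1-\|G\|^2\le2\sigma,\qquad\|P_EHP_E\|^2+\|P_E^\perp HP_E^\perp\|^2=\|G\|^2\ge\tfrac12.$$
These relations give the first assertions.

We also have $\langle G,(\mathcal I-\mathcal C^2)G\rangle\le2\sigma$, and the same holds for the matrix $G'$ of the other witness. Put $\tilde X'=(\mathcal C+\mathcal I)G'/2$ and $\tilde Y=(\mathcal C-\mathcal I)G/2$. The Cauchy–Schwarz inequality for $\mathcal I-\mathcal C^2\succeq0$ gives
$$
|\langle\tilde X',\tilde Y\rangle|=\tfrac14|\langle G',(\mathcal I-\mathcal C^2)G\rangle|\le\sigma/2.
$$
The last assertion follows from $\|X'-\tilde X'\|\le\sigma/2$, $\|Y-\tilde Y\|\le\sigma/2$, $\|\tilde X'\|\le1$ and $\|Y\|\le1$. $\square$

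As in Theorem 1, we shall compare two consecutive subspaces of the flag. Their index is random, and a union bound over all $k$ indices would cost additional powers of $k$. The next lemma avoids this loss.

**Lemma 8.** *For every $\varepsilon\in(0,1)$ there is $K=K(\varepsilon)\ge1$ with the following property. Let $\mathfrak A$ be a Borel family of subspaces of $\mathbb R^k$ that is closed under enlargement and contains $\mathbb R^k$ but not $\{0\}$. Put $\tau=\min\{r\mid E_r\in\mathfrak A\}$. For every Borel mapping $E\mapsto M(E)\in\mathbb R^{k\times k}$, each of the inequalities*
$$
\|M(E_\tau)q_\tau\|\le\frac{K\|M(E_\tau)\|}{\sqrt\tau},\qquad|q_\tau^TM(E_\tau)q_\tau|\ge\frac{\|P_{E_\tau}M(E_\tau)P_{E_\tau}\|}{K\tau},
$$
*the second for symmetric-valued $M$, holds with probability at least $1-\varepsilon$.*

*Proof.* Set $E_r=\{0\}$ for $r<0$. Suppose that each of the events $B_1,\dots,B_k$ satisfies $\Pr(B_r\mid E_{r-p},E_r)\le\eta$. The event $D_r=\{r-p<\tau\le r\}$ is determined by $(E_{r-p},E_r)$, because $\mathfrak A$ is closed under enlargement. Every outcome lies in at most $p$ of the events $D_r$. Hence
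$$
\Pr(B_\tau)\le\sum_r\Pr(B_r\cap D_r)\le\eta\sum_r\Pr(D_r)\le p\eta. \tag{12}
$$

Let $V_{r,j}=E_r\cap E_{r-j}^\perp$, which has dimension $\min\{j,r\}$. Given $(E_{r-2j},E_r)$, the matrix $M(E_r)$ is fixed, and $V_{r,j}$ is uniformly distributed among the subspaces of $V_{r,2j}$ of its dimension. If $r\le j$, the two subspaces coincide.

By Lemma 5 and (12), for $j\ge j_0$ the relevant inequality in (8) fails for $M=M(E_\tau)$ and $(V,V')=(V_{\tau,2j},V_{\tau,j})$ with probability at most $4j\exp(-c_0\sqrt j)$. Choose a power of two $J\ge\max\{j_0,16\}$, depending only on $\varepsilon$, such that these bounds sum to at most $\varepsilon/2$ over $j=J,2J,4J,\dots$.

Since $V_{\tau,j}=E_\tau$ for $j\ge k$, with probability at least $1-\varepsilon/2$ we obtain
$$
\varphi_M(V_{\tau,J})\le K_1\varphi_M(E_\tau),\qquad\text{respectively}\qquad\psi_M(V_{\tau,J})\ge\psi_M(E_\tau)/K_1,
$$
where $K_1=\prod_{i\ge4}(1-2^{-i/4})^{-1}<\infty$. The first claim now follows from $\|Mq_\tau\|\le\sqrt J\,\varphi_M(V_{\tau,J})$.

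For the second claim, there is $s>0$, depending only on $J$ and $\varepsilon$, such that
$$\Pr\{|w^TAw|<s\|A\|\}\le\varepsilon/(2J)$$
for every symmetric $A$ of order at most $J$, where $w$ is uniform on the unit sphere. Otherwise a convergent sequence of unit matrices would produce a nonzero quadratic form vanishing on a set of positive measure.

Given $(E_{r-J},E_r)$, the vector $q_r$ is uniform on the unit sphere of $V_{r,J}$. So (12) with $p=J$ gives $|q_\tau^TMq_\tau|\ge s\,\psi_M(V_{\tau,J})$ with probability at least $1-\varepsilon/2$. Take $K=K_1\max\{\sqrt J,1/s\}$. $\square$

*Proof of Theorem 3.* Let $K=K(\varepsilon/6)$. Choose $c\in(0,1/4]$ with
$$
2c+2K^2\sqrt c<\frac1{4K^2}, \tag{13}
$$
and set $\sigma=c/k^2$. By Lemma 6, it suffices to show that, with probability at least $1-\varepsilon$, some $E_r$ has no witness. One can then take $C_\varepsilon=1+4/c$.

Let $\mathfrak A$ consist of the subspaces $E$ that contain some $\tilde E$ having a witness with $\|P_{\tilde E}XP_{\tilde E}\|\ge1/2$. This family is semialgebraic, is closed under enlargement, and does not contain $\{0\}$. If $\mathbb R^k\notin\mathfrak A$, then $E_k$ has no witness and we are done. So assume $\mathbb R^k\in\mathfrak A$.

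For $E\in\mathfrak A$, select such a primal part and call it $X(E)$. The properties in Lemma 7 persist when $\tilde E$ is enlarged, so
$$
P_E^\perp X(E)P_E^\perp=0,\qquad\|P_E^\perp X(E)\|\le\tfrac12\sqrt\sigma,\qquad\|P_EX(E)P_E\|\ge\tfrac12.
$$
If $E\notin\mathfrak A$ has a witness, select one and call its dual part $Y(E)$. By Lemma 7, $\|P_E^\perp Y(E)P_E^\perp\|\ge1/2$. Extend both selections by zero.

Let $\tau$ be as in Lemma 8, and put
$$
a=\tau,\quad b=k-\tau+1,\quad v=q_\tau,\quad P_-=P_{E_{\tau-1}},\quad P_+=P_{E_\tau}^\perp,\quad X=X(E_\tau),\quad Y=Y(E_{\tau-1}).
$$
Apply Lemma 8 to the mappings $X(E)$ and $P_E^\perp X(E)$.

The lemma also applies to the reversed flag $(E_{k-j}^\perp)_j$ and the family $\{V\mid V^\perp\notin\mathfrak A\}$. That flag enters the family at index $b$, with subspace $E_{\tau-1}^\perp$ and last vector $v$. There we use the mappings $V\mapsto Y(V^\perp)$ and $V\mapsto P_{V^\perp}Y(V^\perp)$.

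This makes six inequalities in all. Outside an event of probability at most $\varepsilon$, if every $E_r$ has a witness, then
$$
\begin{aligned}|v^TXv|&\ge\frac1{2Ka},&\|Xv\|&\le\frac K{\sqrt a},&\|P_+Xv\|&\le\frac{K\sqrt\sigma}{2\sqrt a},\\ |v^TYv|&\ge\frac1{2Kb},&\|Yv\|&\le\frac K{\sqrt b},&\|P_-Yv\|&\le\frac{K\sqrt\sigma}{2\sqrt b}.\end{aligned}
$$
Since $I=P_-+vv^T+P_+$ and $P_+XP_+=P_-YP_-=0$,
$$
\langle X,Y\rangle=(v^TXv)(v^TYv)+2\langle P_-Xv,P_-Yv\rangle+2\langle P_+Xv,P_+Yv\rangle+2\langle P_+XP_-,P_+YP_-\rangle.
$$
The left side has modulus at most $3\sigma/2$ by Lemma 7, and the last term has modulus at most $\sigma/2$. Consequently,
$$
\frac1{4K^2ab}\le2\sigma+2K^2\sqrt{\frac\sigma{ab}}.
$$
Multiplying by $ab$ and using $ab\sigma\le c$ contradicts (13). $\square$

**Remark 2.** For $k=1$, the bound in Theorem 2(ii) is $2$, which matches [6, Proposition 3]. For $k=2$ it is $5$, and this is attained under the assumptions of Theorem 3. Take $W_E$ with $E$ ranging over $\{0\}$, $\mathbb R^2$ and three distinct lines.

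Suppose all five are singular. By Lemmas 6 and 7 with $\sigma=0$, each has a witness, and all primal parts are orthogonal to all dual parts. The subspace $\mathbb R^2$ supplies a nonzero primal part, and $\{0\}$ supplies a nonzero dual part. Each line $E$ supplies a nonzero multiple of $P_E$ as a primal part, or of $P_E^\perp$ as a dual part. For distinct lines, $\langle P_E,P_{E'}^\perp\rangle\ne0$, so the three lines are of the same kind. Their matrices then span $\mathbb S^2$, a contradiction.

### 4.2 Lower bounds

**Theorem 4.** *Let $k\ge2$.*

*(i) For every random list of length $\ell\ge k$ and every $\varepsilon\in(0,1)$, there is a test problem on which, with probability at least $1-\varepsilon$, every member $W$ satisfies*
$$
\|\mathcal U_W^{-1}\|\ge\frac{k^2}{11\log\big(5\ell/(\varepsilon k)\big)}.
$$

*(ii) There is a test problem on which $\|\mathcal U_W^{-1}\|\ge\sqrt k$ for every $W\in\mathfrak B_k$.*

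*In both cases $\|\mathcal U_{\rm mid}^{-1}\|\le4$.*

*Proof.* **(i)** The interval $[k/4,k/2]$ contains at least $k/5$ integers. Choose $e$ uniformly among them, and then choose $D$ uniformly among the $e$-dimensional subspaces, independently of the list. Take $\mathcal L=\mathbb S(D)$ and
$$s=11k^{-2}\log\big(5\ell/(\varepsilon k)\big).$$

Call a member $W$ *good* if $\dim E(W)=k-e$ and $\|P_Dy\|^2\ge s$ for every unit $y\in E(W)^\perp$. We have $e(k-e)/2\ge3k^2/32\ge k^2/11$. By Lemma 4, a given member is good with probability at most $(5/k)\exp(-sk^2/11)$. So some member is good with probability at most $\varepsilon$. By averaging, the same bound holds for some fixed $D$.

A member that is not good is either singular, by (10), or admits a unit $y\in E(W)^\perp$ with
$$
\|\Pi_{\mathcal L}(yy^T)\|=\|P_Dy\|^2<s. \tag{14}
$$
In both cases $\sigma_{\min}(\mathcal U_W)<s$, by (6).

**(ii)** Take $\mathcal L=\{X\mid{\rm tr}\,X=0\}$, and let $E=E(W)$. If $E=\{0\}$, then $I\in\mathbb S(E^\perp)\cap\mathcal L^\perp$. If $\dim E\ge2$, then $\mathbb S(E)$ contains a nonzero traceless matrix. If $E$ is spanned by a unit vector $u$, then $\|\Pi_{\mathcal L^\perp}(uu^T)\|=1/\sqrt k$. Apply (6) in each case. $\square$

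**Remark 3.** Theorems 3 and 4(i) match up to constants for lists of length $O(k)$. Take $\varepsilon=1/2$ in Theorem 4(i), and fix $\eta>0$. A list of length $\ell\ge k$ that achieves $\|\mathcal U_W^{-1}\|<k^{2-\eta}$ with probability above $1/2$ on every test problem must satisfy $\ell>(k/10)\exp(k^\eta/11)$.

## 5 Consequences for the semismooth Newton method with correction

For $\delta>0$, the correction $\mathcal P_\delta$ of [6] changes only $\Gamma$. It does so in such a way that the eigenvalues of $g(x)+\Gamma$ in $[-\delta,\delta]$ are replaced by zero.

To use a random flag along the iteration, draw once a matrix $G\in\mathbb S^n$ from the Gaussian orthogonal ensemble and, independently, $t$ uniformly from $(0,1)$. Start from $Z^0=\mathcal P_\delta(\hat Z^0)$ and repeat the following steps.

1. Diagonalize the compression of $G$ to $\ker(g(x^j)+\Gamma^j)$. Let $E_r$ be spanned by its first $r$ eigenvectors, in decreasing order of the eigenvalues.
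2. Among the elements of $\partial_BF(Z^j)$ given by the operators $W_{E_r,t}$, let $\mathcal U^j$ be one that maximizes $\sigma_{\min}$.
3. Set $Z^{j+1}=\mathcal P_\delta\big(Z^j-(\mathcal U^j)^{-1}F(Z^j)\big)$.

**Corollary 1.** *Suppose that $f,h,g$ have locally Lipschitz second derivatives and that $\partial_CF(\bar Z)$ has a nonsingular element. Let $\delta>0$ be smaller than the modulus of every nonzero eigenvalue of $g(\bar x)+\bar\Gamma$. Then, for almost every $(G,t)$, there is a neighborhood of $\bar Z$ from which the iteration is well defined and converges quadratically to $\bar Z$.*

*Proof.* We follow the argument of [6, Theorem 2]. Almost surely, the compression of $G$ at $\bar Z$ has simple spectrum, and its eigenvectors generate a random flag. By Theorem 1, one of the candidates at $\bar Z$ is almost surely nonsingular.

For $\hat Z$ near $\bar Z$, the corrected point $Z=\mathcal P_\delta(\hat Z)$ satisfies $\|Z-\bar Z\|=O(\|\hat Z-\bar Z\|)$, and $g(x)+\Gamma$ has the same inertia as at $\bar Z$. Along such points, the projectors onto the kernel and onto each $E_r$ are continuous, as are the blocks of (2) outside $\beta\beta$. Hence every candidate converges to its counterpart at $\bar Z$, and the selected inverses are uniformly bounded.

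The projection is strongly semismooth [18], and therefore so is $F$. This gives $\|Z^{j+1}-\bar Z\|=O(\|Z^j-\bar Z\|^2)$. $\square$

The loss in Theorem 4 appears in the constant of this quadratic estimate, even after the correction.

**Example 2.** In the test problem of Theorem 4(i), replace the objective by the convex function $f(X)=\|X\|^3/3$. Its Hessian is Lipschitz and vanishes at $0$, so the generalized Jacobians at $\bar Z=0$ are unchanged.

Near $0$ the corrected points have the form $Z=(X,\xi,-X)$. Let $\mathcal U_W(Z)$ be the element at $Z$ given by $W$ in the standard basis. Then
$$\mathcal U_W(Z)Z-F(Z)=(\|X\|X,0,0),$$
so the Newton point is $\mathcal U_W(Z)^{-1}(\|X\|X,0,0)$. Let $Z^+$ be its correction.

Near $0$ the correction increases norms by a factor of at most $\sqrt2$, and $\|X\|^2\le\|Z\|^2/2$. So for the midpoint, Lemma 3 gives $\|Z^+\|\le3\|Z\|^2$ for all small corrected $Z$.

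Now let $W$ be a nonsingular member of the list that satisfies (14). Put $Y=yy^T$ and $s_0=\|\Pi_{\mathcal L}Y\|>0$, and take $X=\rho\,\Pi_{\mathcal L}Y/s_0$ and $\xi=0$. By (7), the Newton point is
$$\frac{\rho^2}{s_0}\,(0,-\Pi_{\mathcal L^\perp}Y,Y)+O(\rho^3).$$
The correction leaves the second component unchanged, so
$$
\liminf_{\rho\downarrow0}\frac{\|Z^+\|}{\|Z\|^2}\ge\frac{\sqrt{1-s_0^2}}{2s_0}.
$$
For a list of length $O(k)$ and large $k$, with probability at least $1/2$, this is $\Omega(k^2)$ for every nonsingular member.

## 6 Conclusions

At KKT points with a nonsingular Clarke element, the two fixed Bouligand elements of [6] can be replaced by $k+1$ random ones, and by no fewer. Deterministic lists need at least cubic length. For positive semidefinite Hessians and bounded $\|g'(\bar x)\|$, the worst-case loss in conditioning of an optimal random list of linear length, relative to the Clarke midpoint, is of order exactly $k^2$.

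Several questions remain open. The optimal deterministic length lies between the orders $k^3$ and $k^5$, and the list in Theorem 1(ii) is not explicit. We do not know whether longer lists can realize the logarithmic gain that Theorem 4(i) allows. Under the assumptions of Theorem 3, the worst-case loss of the best data-dependent Bouligand element lies between the orders $\sqrt k$ and $k^2$. Finally, we have proved no conditioning bound for indefinite Hessians.
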